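\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf The exact infimum in a Chv\'atal-type problem for the $F$-distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_{d_1,d_2}$ have the $F$-distribution with integer degrees of freedom $d_1\ge1$ and $d_2\ge3$. For every $\kappa>1$, we express the infimum of $P(X_{d_1,d_2}\le\kappa E[X_{d_1,d_2}])$ as the smaller of at most two explicit probabilities. The infimum is attained if and only if $\kappa>3$, and it exceeds $1/2$, as conjectured by Zhou, Lu and Hu. We also solve the minimization problem in each degree of freedom when the other is fixed.
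\end{abstract}

\section{Introduction and main results}

Fix $n\ge2$, and consider the binomial distributions with $n$ trials and integer mean $m$. By Chv\'atal's theorem, the probability of not exceeding the mean is smallest when $m$ is the integer nearest to $2n/3$. Janson \cite{Ja21} proved this for large $n$, and Barabesi et al.\ \cite{BPR23} and Sun \cite{Su21} proved it in general.

The problem of minimizing $P(X\le E[X])$, or more generally $P(X\le\kappa E[X])$, has since been studied for other families. Among them are the Poisson, geometric and Pascal distributions (\cite{LXH23}), the negative binomial distribution (\cite{GTH24}) and the Gamma distribution (\cite{SHS24}).

This paper concerns the $F$-distribution. Let $X_{d_1,d_2}$ be an $F$-random variable with integer parameters $d_1\ge1$ and $d_2\ge3$, so that $E[X_{d_1,d_2}]=d_2/(d_2-2)$. For $\kappa>0$, put
$$
p_\kappa(d_1,d_2):=P\left(X_{d_1,d_2}\le\kappa E[X_{d_1,d_2}]\right)
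=I_{\frac{\kappa d_1}{\kappa d_1+d_2-2}}\Big(\frac{d_1}2,\frac{d_2}2\Big),
$$
where $I$ denotes the regularized incomplete beta function. Zhou, Lu and Hu \cite{ZLH24} showed that $\inf_{d_1,d_2}p_\kappa(d_1,d_2)$ is $0$ for $\kappa<1$ and $1/2$ for $\kappa=1$. For $\kappa>1$ they obtained the lower bound $1/2$ and conjectured that it is strict.

We determine the infimum for all $\kappa>1$. For $x>0$, let $N(x)$ be the set of positive integers among $\lfloor x\rfloor$ and $\lceil x\rceil$. Let $\chi_j^2$ be a chi-square random variable with $j$ degrees of freedom.

\begin{thm}\label{main}
For $\kappa>1$, the infimum over all integers $d_1\ge1$ and $d_2\ge3$ is
$$
\inf_{d_1,d_2}p_\kappa(d_1,d_2)=
\begin{cases}
\min\Big\{P(\chi_j^2\le\kappa j):\ j\in N\Big(\dfrac{\kappa+1}{3(\kappa-1)}\Big)\Big\},&\text{if }1<\kappa\le3,\\[4mm]
\min\Big\{p_\kappa(1,j):\ j\in N\Big(3+\dfrac4{\kappa-3}\Big)\Big\},&\text{if }\kappa>3.
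\end{cases}
$$
In the first case the infimum is not attained. In the second case every minimizer is one of the displayed pairs $(1,j)$. In both cases the infimum is strictly greater than $1/2$.
\end{thm}

Theorem \ref{main} follows from a more detailed result in which, as in Chv\'atal's theorem, one parameter is held fixed.

\begin{thm}\label{fixed}
(i) Fix an integer $d_2\ge3$. If $0<\kappa\le1$, the sequence $(p_\kappa(d_1,d_2))_{d_1\ge1}$ is strictly decreasing. If $\kappa>1$, it is strictly decreasing on the integers $d_1\le x_1$ and strictly increasing on the integers $d_1\ge x_1$, where
$$
x_1:=\frac{\kappa+1}{3(\kappa-1)}.
$$
Thus for $\kappa>1$ all its minimizers lie in $N(x_1)$, whatever the value of $d_2$.

(ii) Fix an integer $d_1\ge1$. If $0<\kappa\le1+2/d_1$, the sequence $(p_\kappa(d_1,d_2))_{d_2\ge3}$ decreases strictly to $P(\chi^2_{d_1}\le\kappa d_1)$. If $\kappa>1+2/d_1$, it is strictly decreasing on the integers $d_2\le x_2$ and strictly increasing on the integers $d_2\ge x_2$, where
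$$
x_2:=3+\frac{4(d_1+2)}{3(\kappa d_1-d_1-2)}.
$$
Thus for $\kappa>1+2/d_1$ all its minimizers lie in $N(x_2)$.
\end{thm}

\begin{rem}\rm
(i) If $x_i$ is an integer, it is the unique minimizer. By continuity, both $\lfloor x_i\rfloor$ and $\lceil x_i\rceil$ therefore occur as $\kappa$ varies, and neither can be omitted. The infimum in Theorem \ref{main} equals $1-e^{-7/5}$ for $\kappa=7/5$, $2\Phi(\sqrt\kappa)-1$ for $2\le\kappa\le3$, and $10\sqrt7/27$ for $\kappa=7$. Here $\Phi$ is the standard normal distribution function.

(ii) Apart from \cite{ZLH24}, the closest work is that of Hu, Hu, Huang and Li \cite{HHHL26} on Student's $t$-distribution, which corresponds to $d_1=1$. They identified the critical value $\kappa=3$ in that case. For $\kappa>1$, their Theorem 1.3(ii) reduces $\inf_{d_2}p_\kappa(1,d_2)$ to a finite search. For example, at $\kappa=4$ the range is $3\le d_2\le4651$, and they find the minimizer $d_2=7$ by computer. Theorem \ref{fixed}(ii) gives $x_2=7$ directly, and it applies to every $d_1$.

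(iii) Sun, Hu and Sun \cite{SHS24} proved that the corresponding minimum for the Gamma distribution exceeds $1/2$ when $\kappa>1$, and located it numerically for several $\kappa$. The crossing points of the functions $\kappa\mapsto P(\chi_j^2\le\kappa j)$ were studied by Sz\'ekely and Bakirov \cite{SB03}; see also \cite{RSA15}. These results concern the limit $d_2=\infty$.

(iv) Lemma \ref{cross} below uses the classical method of counting sign changes through a density ratio; compare \cite{RSA15} for Gamma laws and \cite{Pi11} for Student laws. Lemma \ref{stein} uses integration by parts in the manner of Stein's identities.
\end{rem}

\section{Proofs}

Let $G_t$ denote a Gamma random variable with shape $t$ and scale $1$. Gamma and Beta variables appearing in the same expression are independent. For real $a,c>0$, define
$$
Y_{a,c}:=\frac{c\,G_a}{a\,G_{c+1}},\qquad J(a,c):=P(Y_{a,c}\le\kappa).
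$$
Then $E[Y_{a,c}]=1$ and $p_\kappa(d_1,d_2)=J(d_1/2,\,d_2/2-1)$. Throughout, we write
$$
k:=\kappa a,\quad n:=a+c+1,\quad q:=\frac{k}{c+k},\quad\theta:=1-q,\quad
g:=\frac{q^a\theta^{c+1}}{B(a,c+1)}.
$$
Note that $J(a,c)=I_q(a,c+1)$ and $cq=k\theta$.

A crossing lemma reduces Theorem \ref{fixed} to those $\kappa$ for which $x_1$ or $x_2$ is an integer. For such $\kappa$, we compare neighboring terms by integrating a partial derivative of $J$ over an interval of length $1/2$.

\subsection{Preliminary lemmas}

\begin{lem}\label{cross}
Let $(a',c')$ be obtained from $(a,c)$ by strictly increasing one coordinate. Then there is $\kappa^*\in(0,\infty)$ such that $D(t):=P(Y_{a,c}\le t)-P(Y_{a',c'}\le t)$ is positive on $(0,\kappa^*)$ and negative on $(\kappa^*,\infty)$.
\end{lem}
\pf The density $f_{a,c}(t)$ of $Y_{a,c}$ is proportional to $t^{a-1}(c+at)^{-n}$, so
$$
\frac{tf_{a,c}'(t)}{f_{a,c}(t)}=-1+\frac{a}{c+at}\big(c-(c+1)t\big)=-2+\frac{c}{c+at}(a+1-at).
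$$
The factor $a/(c+at)$ is strictly increasing in $a$, and $c/(c+at)$ is strictly increasing in $c$. Hence $f_{a,c}/f_{a',c'}$ is first strictly decreasing and then strictly increasing. The sign pattern of $D'$ is thus a subsequence of $(+,-,+)$.

We have $D(0)=D(\infty)=0$ and $D\not\equiv0$. If one of the three signs were missing, $D$ would not change sign. This is impossible, since the equality of the means gives $\int_0^\infty D(t)\,dt=0$. So the pattern is $(+,-,+)$, and the assertion follows. \epf

For $\lambda,s>0$, let $U$ and $V$ be independent, with
$$
P(U>u)=(1+su)^{-n}\quad(u>0),\qquad P(V>v)=(1-v)^\lambda\quad(0<v<1).
$$
Set
$$
W:=\frac V{U+V},\qquad Z:=\frac{UV}{U+V}=UW=V(1-W).
$$
We write $E_1$ for the expectation when $(\lambda,s)=(a,q)$, and $E_2$ when $(\lambda,s)=(c,\theta)$.

\begin{lem}\label{der}
For fixed $\kappa>0$,
\begin{align}
\partial_aJ&=\frac{cg}{akn}\,E_1\big[(k-a-1)W+kZ\big],\label{da}\\
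\partial_cJ&=\frac{g}{cn}\,E_2\big[(k-a-1)W-(a+1)Z\big].\label{dc}
\end{align}
\end{lem}
\pf The function $H_{a,b}(x):=P(G_a\le xG_b)$ is smooth in $a,b,x>0$. For $\eta>0$, the variable $G_a$ has the law of $SG_{a+\eta}$ with $S\sim{\rm Beta}(a,\eta)$. Therefore
$$
H_{a,b}(x)-H_{a+\eta,b}(x)=\int_0^1\big[H_{a+\eta,b}(x/t)-H_{a+\eta,b}(x)\big]\frac{t^{a-1}(1-t)^{\eta-1}}{B(a,\eta)}\,dt.
$$
The bracket is $O(1-t)$ uniformly in $\eta\in(0,1)$, and $\eta B(a,\eta)\to1$ as $\eta\to0$. Dominated convergence, and the same argument applied to $G_b$, give
\begin{align*}
\partial_aH_{a,b}(x)&=-\int_0^1[H_{a,b}(x/t)-H_{a,b}(x)]\frac{t^{a-1}}{1-t}\,dt,\\
\partial_bH_{a,b}(x)&=-\int_0^1[H_{a,b}(xt)-H_{a,b}(x)]\frac{t^{b-1}}{1-t}\,dt.
\end{align*}

Let $h(r):=H_{a,c+1}(k/(cr))$. Then $h(1)=J(a,c)$, and
$$
h'(r)=-gr^c(q+\theta r)^{-n},\qquad
h''(r)=g\theta r^{c-1}(q+\theta r)^{-n-1}\big((a+1)r-k\big).
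$$
The dependence of $k/c$ on $a$ and $c$ contributes $g/a$ to $\partial_aJ$ and $-g/c$ to $\partial_cJ$. Thus, with
$$
R(t):=h(t)-h(1)+g(t-1)=\int_1^t(t-r)h''(r)\,dr,
$$
we obtain
\begin{align*}
\partial_aJ&=-\int_0^1R(t)\frac{t^{a-1}}{1-t}\,dt=-\int_0^1\!\!\int_0^rh''(r)(r-t)\frac{t^{a-1}}{1-t}\,dt\,dr,\\
\partial_cJ&=-\int_0^1R(1/t)\frac{t^{c}}{1-t}\,dt=-\int_1^\infty\!\!\int_0^{1/r}h''(r)(1-rt)\frac{t^{c-1}}{1-t}\,dt\,dr.
\end{align*}
Substitute $t=(1-v)/(1+u)$, together with $r=1/(1+u)$ in the first line and $r=1+u$ in the second. This yields
\begin{align*}
\partial_aJ&=g\theta\int_0^\infty\!\!\int_0^1(k-a-1+ku)\frac{v}{u+v}\,\frac{(1-v)^{a-1}}{(1+qu)^{n+1}}\,dv\,du,\\
\partial_cJ&=g\theta\int_0^\infty\!\!\int_0^1\big(k-a-1-(a+1)u\big)\frac{v}{u+v}\,\frac{(1-v)^{c-1}}{(1+\theta u)^{n+1}}\,dv\,du.
\end{align*}
Both integrals converge absolutely because $n>1$, which justifies the use of Fubini's theorem. Normalizing the densities and using $\theta/q=c/k$, we get (\ref{da}) and (\ref{dc}). \epf

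For a bounded function $f$, define the weighted mean $\langle f(W)\rangle:=E[Zf(W)]/E[Z]$, and put
$$
m:=\langle W\rangle,\qquad\mu:=\langle W(1-W)\rangle.
$$
Then $0<m<1$, and $0<\mu\le m(1-m)\le1/4$ by Jensen's inequality.

\begin{lem}\label{stein}
With $\gamma:=ns-\lambda$, we have
\begin{align}
2E[W]/E[Z]&=3ns-(\gamma+2s)m+2(1-s)\mu,\label{I1}\\
\lambda(1-2m)&=\big\langle3W(1-W)(W+s(1-W))-\gamma(1-W)^2\big\rangle,\label{I2}\\
\lambda(5\mu-1)&=\big\langle(1-W)\big[6W(2W-1)(W+s(1-W))+\gamma(1-W)(1-3W)\big]\big\rangle.\label{I3}
\end{align}
\end{lem}
\pf For a polynomial $Q(w)$, put $Q_1:=(wQ)'$ and $Q_2:=-((1-w)Q)'$. As a function of $(U,V)$, the quantity $ZQ(W)$ vanishes on both axes. Its derivatives in $V$ and $U$ are the bounded functions $(1-W)^2Q_1(W)$ and $W^2Q_2(W)$, respectively. Integration by parts gives
$$
\lambda E[ZQ]=E[(1-V)(1-W)^2Q_1],\qquad nsE[ZQ]=E[(1+sU)W^2Q_2],
$$
where all polynomials are evaluated at $W$. Equivalently,
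\begin{align}
E[(1-W)^2Q_1]&=E[Z]\,\langle\lambda Q+(1-W)Q_1\rangle,\label{SV}\\
E[W^2Q_2]&=E[Z]\,\langle nsQ-sWQ_2\rangle.\label{SU}
\end{align}

Take $Q=w$ in (\ref{SV}) and $Q=3-w$ in (\ref{SU}). The left sides add up to $2E[W]$, which gives (\ref{I1}). For $Q=w^2$ and $Q=(1-w)^2$, respectively, both left sides equal $3E[W^2(1-W)^2]$, which gives (\ref{I2}). For $Q=w^2(3w-2)$ and $Q=(1-w)^2(3w-1)$, both equal $6E[W^2(1-W)^2(2W-1)]$, which gives (\ref{I3}). \epf

\begin{lem}\label{weight}
Fix $\kappa>1$.

(i) As functions of $a$, $gE_1[Z]/a$ is nonincreasing, and $agE_1[Z]$ is nondecreasing on the range $a(\kappa-1)\le1$.

(ii) As a function of $c$, $gE_2[Z]/c$ is nonincreasing. If $k=(a+1)(1+\delta)$ with $\delta>0$, then $\frac{c^2(c+a)}{c+k}gE_2[Z]$ is nondecreasing on the range $c\delta^2\le2(1+\delta)$.
\end{lem}
\pf Let $\Lambda(t):=t-1-\log t\ge0$ and
$$
L(t):=\log t-\frac{\Gamma'(t)}{\Gamma(t)}=\int_0^\infty\Big(\frac1{1-e^{-x}}-\frac1x\Big)e^{-tx}\,dx.
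$$
The expression in parentheses lies in $(0,1)$, so $L$ is decreasing and $0<L(t)<1/t$. Direct differentiation gives
$$
\partial_a\log g=L(a)-L(n)-\Lambda\Big(\frac{n\kappa}{c+k}\Big),\qquad
\partial_c\log g=L(c)-L(n)-\Lambda\Big(\frac{n}{c+k}\Big).
$$
Hence $g/a$ decreases in $a$, and $g/c$ decreases in $c$.

If $a(\kappa-1)\le1$, then $n\kappa/(c+k)=\theta\kappa+q(1+1/a)\in[1,1+1/a]$. Since
$$
L(a)-L(n)\ge L(a)-L(a+1)=\Lambda(1+1/a),
$$
$g$ is nondecreasing in $a$ on this range. On the range in (ii), we have $n/(c+k)\in[1/(1+\delta),1]$ and $\Lambda(1/(1+\delta))\le\delta^2/(2+2\delta)\le1/c$. So $cg$ is nondecreasing in $c$ there.

We turn to $E[Z]$. The function $\phi(u,v):=uv/(u+v)$ is homogeneous of degree one, increasing in each variable, and concave in $u$. Under $E_1$, the parameters $\lambda,s,n$ all increase with $a$, so $U$ and $V$ decrease stochastically. Thus $E_1[Z]$ is nonincreasing in $a$. Likewise, $E_2[Z]$ is nonincreasing in $c$.

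Finally, $U$ has the law of $\xi_n/(s(n-1))$, where $\xi_n:=(n-1)G_1/G_n$. Taking $\xi_n$ independent of $V$, we have
\begin{equation}\label{scaled}
kE_1[Z]=E_1\Big[\phi\Big(\frac{c+k}{c+a}\xi_n,\ \kappa aV\Big)\Big],\qquad
\frac{c(c+a)}{c+k}E_2[Z]=E_2\Big[\phi\Big(\xi_n,\ \frac{c+a}{c+k}\,cV\Big)\Big].
\end{equation}
For $n<n'$, the variable $\xi_n$ has the law of $\xi_{n'}\cdot\frac{n-1}{(n'-1)S}$ with $S\sim{\rm Beta}(n,n'-n)$, and the second factor has mean one. By Jensen's inequality, $E[\phi(t\xi_n,v)]$ is nondecreasing in $n$ for fixed $t,v>0$. Also, $\lambda V$ increases stochastically with $\lambda$, because $P(\lambda V>v)=(1-v/\lambda)_+^\lambda$. Moreover, $(c+k)/(c+a)$ increases in $a$ and decreases in $c$. So the two quantities in (\ref{scaled}) are nondecreasing in $a$ and in $c$, respectively. Combining these facts with those for $g$ proves the lemma. \epf

The last lemma lists three cases of Chebyshev's integral inequality.

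\begin{lem}\label{cheb}
Let $\ell>0$, and let $\omega$ be positive and continuous on $K=[\ell,\ell+1/2]$.

(a) If $\omega$ is nonincreasing, then $\int_K\omega(t)(t-\ell-\frac14)\,dt\le0$.

(b) If $t^3\omega(t)$ is nondecreasing, then $\int_K\omega(t)(t-\ell-\frac{\ell}{4\ell+1})\,dt\ge0$.

(c) If $t^4\omega(t)$ is nondecreasing and $\ell\ge1$, then $\int_K\omega(t)(t-\ell-\frac16)\,dt\ge0$.
\end{lem}
\pf The densities on $K$ proportional to $1$, $t^{-3}$ and $t^{-4}$ have means
$$
\ell+\frac14,\qquad\ell+\frac\ell{4\ell+1},\qquad\ell+\frac{\ell(6\ell+1)}{2(12\ell^2+6\ell+1)}.
$$
The last is at least $\ell+1/6$ for $\ell\ge1$. Reweighting a density by a positive nondecreasing function cannot lower its mean, and reweighting by a nonincreasing one cannot raise it. \epf

\subsection{Case of fixed $d_2$}

In this subsection $c>0$ is fixed, $\kappa>1$, and $m,\mu$ refer to $E_1$. Put
$$
\varepsilon:=\kappa-1,\qquad y:=a\varepsilon=k-a,\qquad a_0:=\frac1{3\varepsilon}.
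$$
Here $\gamma=nq-a=q+\theta y$, and (\ref{I1}) becomes
$$
2E_1[W]/E_1[Z]=3k+3q(1-y-m)+\theta(2\mu-ym).
$$
Insert this in (\ref{da}) and use $(3y-1)k=3\kappa y(a-a_0)$. We obtain
\begin{equation}\label{Da}
\partial_aJ=\omega_1(a)\,(a-a_0-qr_1-\theta r_2),
\end{equation}
where
$$
\omega_1(a):=\frac{3c\varepsilon}{2}\,\frac{gE_1[Z]}{an},\qquad
r_1:=\frac{1-y}{\kappa y}(1-y-m),\qquad r_2:=\frac{1-y}{3\kappa y}(2\mu-ym).
$$
By Lemma \ref{weight}(i), $\omega_1$ is nonincreasing. Since $a/n$ increases in $a$, the same lemma shows that $a^3\omega_1(a)$ is nondecreasing on the range $y\le1$.

\begin{lem}\label{mom}
If $0<y\le1$, then $\frac a{2a+1}\le m\le\frac{a+1}{2a+1}$ and $\mu\ge\frac a{5a+3}$.
\end{lem}
\pf The expression averaged in (\ref{I2}) equals
$$
q\big[3W(1-W)-(1-W)^2\big]+\theta\big[3W^2(1-W)-y(1-W)^2\big].
$$
Each bracket lies between $-(1-W)$ and $W$. Hence $m-1\le a(1-2m)\le m$, which gives the bounds on $m$. The square bracket in (\ref{I3}) equals
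$$
q\big[15W^2-10W+1\big]+\theta\big[6W^2(2W-1)+y(1-W)(1-3W)\big].
$$
This is at least $-3W$, because $15W^2-7W+1>0$, $6W(2W-1)\ge-3/4$ and $(1-W)(1-3W)\ge-W$. Hence $a(5\mu-1)\ge-3\mu$. \epf

\begin{lem}\label{num}
Let $j\ge1$ be an integer and $\kappa=\kappa_j:=\frac{3j+1}{3j-1}$. Then $J(\frac j2,c)<J(\frac{j+1}2,c)$. If $j\ge2$, then also $J(\frac j2,c)<J(\frac{j-1}2,c)$.
\end{lem}
\pf We have $\varepsilon=2/(3j-1)$ and $a_0=j/2-1/6$.

First let $a\in[\frac j2,\frac{j+1}2]$. Then $\frac j{3j-1}\le y\le1$, and Lemma \ref{mom} gives $m\ge\frac j{2j+2}$. Therefore
$$
0\le\frac{1-y}{\kappa y}\le\frac{(2j-1)(3j-1)}{j(3j+1)}<2,\qquad
1-y-m\le\frac{j^2+3j-2}{2(3j-1)(j+1)}.
$$
Since $\mu\le1/4$, it follows that
$$
r_2<\frac13\le\frac{5j+1}{6(2j+1)},\qquad
r_1\le\frac{(2j-1)(j^2+3j-2)}{2j(j+1)(3j+1)}<\frac{5j+1}{6(2j+1)}.
$$
The last inequality is equivalent to $j^2(3j^2-13j+36)+10j-6>0$, which holds for $j\ge1$. Now (\ref{Da}) gives
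$$
\partial_aJ>\omega_1(a)\Big(a-\frac j2-\frac j{4j+2}\Big).
$$
Lemma \ref{cheb}(b), with $\ell=j/2$, proves the first assertion.

Next let $j\ge2$ and $a\in[\frac{j-1}2,\frac j2]$. Then $y\le\frac25$, $\varepsilon\le\frac25$ and $\frac{1-y}\kappa\le\frac{2j}{3j+1}<\frac23$. Since $a\ge\frac12$, Lemma \ref{mom} gives $m\le\frac34$ and $\mu\ge\frac1{11}$. Hence
$$
-r_2=\frac{1-y}{3\kappa}\Big(m-\frac{2\mu}y\Big)\le\frac29\Big(\frac34-\frac5{11}\Big)<\frac1{12}.
$$
From $1-m\ge a/(2a+1)$ we also get
$$
-r_1\le\frac{1-y}\kappa\Big(1-\frac1{2y+\varepsilon}\Big).
$$
The right side is nonpositive if $2y+\varepsilon\le1$. Otherwise $(1-y)/\kappa<1/2$ and $2y+\varepsilon\le6/5$, so it is less than $1/12$. Thus (\ref{Da}) gives $\partial_aJ<\omega_1(a)(a-\frac j2+\frac14)$. Lemma \ref{cheb}(a) proves the second assertion. \epf

\noindent{\bf Proof of Theorem \ref{fixed}(i).} By Lemmas \ref{cross} and \ref{num}, for every $j\ge1$ the difference $p_\kappa(j,d_2)-p_\kappa(j+1,d_2)$ is positive for $0<\kappa\le\kappa_{j+1}$ and negative for $\kappa\ge\kappa_j$. The first condition always holds if $\kappa\le1$. If $\kappa>1$, the two conditions are equivalent to $j+1\le x_1$ and $j\ge x_1$, respectively. \epf

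\subsection{Case of fixed $d_1$}

In this subsection $a=d_1/2\ge1/2$ is fixed, $k=(a+1)(1+\delta)$ with $\delta>0$, and $m,\mu$ refer to $E_2$. Put
$$
c_0:=\frac2{3\delta},\qquad\rho:=\frac{c\delta}{1+\delta}=\frac{2c}{3c_0+2},\qquad
\Delta:=2\theta m+q\big(\rho(3-m)-2\mu\big).
$$
Then $x_2=3+2c_0$. Here $\gamma=n\theta-c=-q\rho$, so (\ref{I1}) reads $2E_2[W]/E_2[Z]=3c-\Delta$. By (\ref{dc}),
\begin{equation}\label{Dc}
\partial_cJ=\frac{(a+1)\delta}2\,\frac{gE_2[Z]}{cn}\,\big(3(c-c_0)-\Delta\big).
\end{equation}

\begin{lem}\label{up}
If $c_0\ge1/2$, then $J(a,c_0+\frac12)<J(a,c_0+1)$.
\end{lem}
\pf Since $\Delta<2\theta+3q\rho$, we have
$$
3(c-c_0)-\Delta>3\Big(\theta+\frac q{1+\delta}\Big)\Big(c-c_0-\frac23\Big)=\frac{3n}{c+k}\Big(c-c_0-\frac23\Big).
$$
By (\ref{Dc}), $\partial_cJ>\omega_2(c)(c-c_0-\frac23)$, where $\omega_2(c)$ is a positive constant multiple of $gE_2[Z]/(c(c+k))$.

As $\delta\le4/3$, for $c\le c_0+1$ we have $c\delta^2\le\frac23\delta+\delta^2\le2\delta$. Since $c/(c+a)$ increases in $c$, Lemma \ref{weight}(ii) shows that $c^4\omega_2(c)$ is nondecreasing on this range. Now apply Lemma \ref{cheb}(c) with $\ell=c_0+1/2$. \epf

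\begin{lem}\label{down}
If $c_0\ge1$, then $J(a,c_0+\frac12)<J(a,c_0)$.
\end{lem}
\pf Let $c\in[c_0,c_0+\frac12]$ and $\sigma:=1-2m$. By (\ref{I2}),
$$
c\sigma=\big\langle3\theta W(1-W)+q\big(3W^2(1-W)+\rho(1-W)^2\big)\big\rangle.
$$
Since $\rho<2/3$, we have $3W^2(1-W)+\rho(1-W)^2\le\frac34W+\frac34(1-W)$. Hence $0<c\sigma\le3/4$.

From $\mu\le(1-\sigma^2)/4$ we get
$$
\Delta\ge\frac34\theta+q\Big(\frac52\rho-\frac12\Big)+\frac{M}{c+k},\qquad
M:=c\Big(\frac14-\sigma\Big)+\frac{k\rho\sigma+k\sigma^2}2.
$$
We claim that $M>0$. This is clear if $\sigma\le1/4$. If $\sigma>1/4$, use $c\le3/(4\sigma)$, $k\ge3/2$ and $k\rho=(a+1)c\delta\ge1$ to obtain
$$
M\ge\frac3{16\sigma}-\frac34+\frac\sigma2+\frac{3\sigma^2}4
\ge\frac3{16\sigma}+\sigma-\frac56\ge\frac{\sqrt3}2-\frac56>0.
$$

Put $\eta:=5/(3c_0+2)$. Since $c_0\ge1$, we have $\eta\le1$ and $\frac52\rho-\frac12\ge\frac34+\eta(c-c_0-\frac14)$. Consequently,
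$$
3(c-c_0)-\Delta<(3-\eta q)\Big(c-c_0-\frac14\Big).
$$
The function $(3-\eta q)/n$ is decreasing in $c$, because
$$
\partial_c\log(3-\eta q)=\frac{\eta q}{(c+k)(3-\eta q)}\le\frac1{2(c+k)}<\frac1n.
$$
By (\ref{Dc}) and Lemma \ref{weight}(ii), $\partial_cJ<\omega_3(c)(c-c_0-\frac14)$ with $\omega_3$ positive and nonincreasing. Lemma \ref{cheb}(a) completes the proof. \epf

The comparison of $d_2=3$ with $d_2=4$ needs a separate calculation.

\begin{lem}\label{small}
If $c_0=1/2$, then $J(a,1)<J(a,\frac12)$.
\end{lem}
\pf Here $k=7(a+1)/3$. If $a=1/2$, then
$$
J\Big(\frac12,1\Big)=\frac{10\sqrt7}{27}<0.98<\frac2\pi\Big(\arctan\sqrt7+\frac{\sqrt7}8\Big)=J\Big(\frac12,\frac12\Big),
$$
the two values being $0.9799\ldots$ and $0.9804\ldots$.

Let $a\ge1$, and write $\theta_c:=c/(c+k)$. Then $1-J(a,c)=I_{\theta_c}(c+1,a)=A_cC_c$, where
$$
A_c:=\frac{\Gamma(a+c+1)\,\theta_c^{c+1}}{\Gamma(a)\Gamma(c+2)},\qquad
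C_c:=E\big[(1-\theta_cT_c)^{a-1}\big],\qquad T_c\sim{\rm Beta}(c+1,1).
$$
Put $t:=\theta_1=\frac3{7a+10}\in(0,\frac3{17}]$ and $\zeta:=(a-1)t=\frac{3-17t}7$. Note that $\theta_{1/2}=\frac3{14a+17}=\frac t{2-t}$.

We use the inequality $\Gamma(x+1)/\Gamma(x+\frac12)>\sqrt{x+1/4}$, valid for $x>0$ (see \cite{Ke83}). It gives $\Gamma(a+2)/\Gamma(a+\frac32)>\sqrt{a+17/14}=\sqrt{3/(14\theta_{1/2})}$, and so
$$
\frac{A_1}{A_{1/2}}>\sqrt{\frac{27\pi}{56}}\Big(1-\frac t2\Big)^2>e^{1/5}\Big(1-\frac t2\Big)^2.
$$
We have $\log(1-x)\ge-x-\frac23x^2$ on $[0,\frac14]$, $E[T_1]=\frac23$ and $E[T_1^2]=\frac12$. Together with Jensen's inequality, these facts give
$$
\log\frac{A_1}{A_{1/2}}>\frac15-t-\frac{t^2}3,\qquad\log C_1\ge-\frac{2\zeta}3-\frac{t\zeta}3.
$$
Hoeffding's lemma states that $\log E[e^{xT}]\le xE[T]+x^2/8$ for real $x$ and $0\le T\le1$. As $E[T_{1/2}]=\frac35$, it yields
$$
\log C_{1/2}\le\log E\big[e^{-\zeta T_{1/2}/2}\big]\le-\frac{3\zeta}{10}+\frac{\zeta^2}{32}.
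$$
Combining these bounds, and maximizing each subtracted term over $0\le t\le3/17$, we get
$$
\log\frac{A_1C_1}{A_{1/2}C_{1/2}}>\frac15-\Big(t+\frac{11\zeta}{30}\Big)-\frac{t(t+\zeta)}3-\frac{\zeta^2}{32}
\ge\frac15-\frac3{17}-\frac3{280}-\frac9{1568}>0.
$$
Hence $1-J(a,1)>1-J(a,\frac12)$. \epf

\noindent{\bf Proof of Theorem \ref{fixed}(ii).} For an integer $j\ge4$, let
$$
\kappa_j':=\Big(1+\frac2{d_1}\Big)\Big(1+\frac4{3(j-3)}\Big).
$$
At $\kappa=\kappa_j'$ we have $c_0=(j-3)/2$, and $d_2=j$ corresponds to $c=c_0+1/2$. For this $\kappa$, Lemmas \ref{up}--\ref{small} show that $p_\kappa(d_1,j)$ is smaller than both $p_\kappa(d_1,j-1)$ and $p_\kappa(d_1,j+1)$. Lemma \ref{cross} then gives
\begin{align*}
p_\kappa(d_1,j)&<p_\kappa(d_1,j-1)\quad\text{for }0<\kappa\le\kappa_j',\\
p_\kappa(d_1,j)&<p_\kappa(d_1,j+1)\quad\text{for }\kappa\ge\kappa_j'.
\end{align*}
If $\kappa\le1+2/d_1$, the first condition holds for every $j\ge4$. Otherwise $x_2>3$, and the two conditions are equivalent to $j\le x_2$ and $j\ge x_2$, respectively. Finally, $G_{c+1}/c\to1$ in probability as $c\to\infty$, so $p_\kappa(d_1,d_2)\to P(\chi^2_{d_1}\le\kappa d_1)$ as $d_2\to\infty$. \epf

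\subsection{Proof of Theorem \ref{main}}

\noindent{\bf Case $1<\kappa\le3$.} If $\kappa\ge2$, then $N(x_1)=\{1\}$. If $\kappa<2$, then $x_1+1=\frac{4\kappa-2}{3(\kappa-1)}<\frac2{\kappa-1}$. In either case, every $j\in N(x_1)$ satisfies $\kappa\le1+2/j$. The two parts of Theorem \ref{fixed} therefore give, for all $d_1$ and $d_2$,
$$
p_\kappa(d_1,d_2)\ge\min_{j\in N(x_1)}p_\kappa(j,d_2)>\min_{j\in N(x_1)}P(\chi_j^2\le\kappa j).
$$
The middle term converges to the last one as $d_2\to\infty$. So the last term is the infimum, and it is not attained.

\medskip
\noindent{\bf Case $\kappa>3$.} Now $x_1<1$, so $p_\kappa(d_1,d_2)$ is strictly increasing in $d_1$ by Theorem \ref{fixed}(i). For $d_1=1$ we have $x_2=3+4/(\kappa-3)$. Theorem \ref{fixed}(ii) gives the formula and the assertion about minimizers.

\medskip
It remains to compare the infimum with $1/2$. By Theorem \ref{fixed} with $\kappa=1$, we have $p_1(d_1,d_2)>P(\chi^2_{d_1}\le d_1)$, and $P(\chi_j^2\le j)$ is nonincreasing in $j$. Its limit is $1/2$ by the central limit theorem. Thus all the probabilities $p_\kappa(1,j)$ and $P(\chi_j^2\le\kappa j)$ are at least $1/2$ at $\kappa=1$, and they are strictly increasing in $\kappa$. For $\kappa>1$ the infimum equals one of them, so it exceeds $1/2$. \epf

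\begin{rem}\rm
(i) The formulas explain the numerical table in \cite{ZLH24}. For instance, $x_1=667$ at $\kappa=1.001$, and $3+4/(\kappa-3)$ equals $803$, $83$ and $7$ at $\kappa=3.005$, $3.05$ and $4$. These are the degrees of freedom reported there. The entry $0.936000$ at $\kappa=3$ appears to be a misprint, since the infimum is $2\Phi(\sqrt3)-1\approx0.9167$.

(ii) Theorem \ref{main} also gives the size of the gap above $1/2$. The Edgeworth expansion \cite[Section XVI.4]{Fe71} states that, uniformly in $t$,
$$
P\big(\chi_j^2\le j+t\sqrt{2j}\big)=\Phi(t)+\frac{\sqrt2}{3\sqrt j}(1-t^2)\Phi'(t)+o(j^{-1/2}).
$$
Taking $j\in N(x_1)$ and $t=(\kappa-1)\sqrt{j/2}$, we obtain
$$
\inf_{d_1,d_2}p_\kappa(d_1,d_2)=\frac12+(1+o(1))\sqrt{\frac{2(\kappa-1)}{3\pi}}\qquad\text{as }\kappa\downarrow1.
$$
\end{rem}

\end{document}
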